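# A Sharp Restart Threshold for GMRES with the Additive Average Schwarz Preconditioner for a Crouzeix–Raviart Finite Volume Element Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the GMRES estimates of Loneland, Marcinkowski and Rahman for the additive average Schwarz method can be improved. We work on uniform meshes of the unit square, with GMRES in the finite element energy norm. Let $L$ bound the elementwise gradient of the coefficient $\alpha\ge1$, let $\rho$ bound its contrast in the subdomain layers, and put $\beta=\rho(H/h)^2$. Suppose that $H/h$ and $\rho$ exceed absolute constants and that $h$ is small in terms of $L$. Then the worst value of the smallest eigenvalue of the symmetric part of the preconditioned operator lies between $c/\beta-C(Lh)^2$ and $C/\beta-c(Lh)^2$. It is therefore negative, however fine the mesh, once $LH\sqrt\rho$ is large. We construct coefficients and initial residuals for which GMRES makes no progress during $c\min\{LH\sqrt\rho,\sqrt\rho,H^{-2}\}$ steps. Conversely, every cycle of length $m\ge CLH\sqrt\rho$ multiplies the residual norm by at most $1/\cosh(cm/\sqrt\beta)$. This rate is optimal, up to the constant, for $m\le cH^{-2}$.

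## 1. Introduction

In this paper we prove lower bounds, and upper bounds that match them, for GMRES preconditioned by the additive average Schwarz method. The problem is a second order elliptic equation with a heterogeneous coefficient, discretized by the Crouzeix–Raviart finite volume element (CRFVE) method of [5].

The CRFVE bilinear form differs from the finite element form by a relative perturbation of order $Lh$, where $L$ bounds the gradient of the coefficient on each element. Following Cai and Widlund [4], Schwarz methods for such systems are usually combined with GMRES in the finite element energy norm. The analysis then rests on the theorem of Eisenstat, Elman and Schultz [7], which requires the smallest eigenvalue $c_p$ of the symmetric part of the preconditioned operator to be positive. If the decomposition has stability constant $\beta$, the framework of [12] gives $c_p\ge c/\beta-CLh$. As noted in [12, Remark 5.1], this is useful only when $h\beta$ is small.

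The additive average method goes back to [3] and was analyzed for heterogeneous coefficients in [6]. Loneland, Marcinkowski and Rahman [10] applied it to the CRFVE discretization. They obtained $\beta=\rho(H/h)^2$, where $\rho$ is the contrast in the layers along the subdomain boundaries. If the coefficient in each subdomain is nowhere below its minimum over the layer, this improves to $\beta=\rho H/h$. Their Theorem 4.7 and Proposition 4.8 assert corresponding positive lower bounds for $c_p$ when $h<h_0$, without specifying what $h_0$ depends on. Later work on the method [11, 17] obtains better upper bounds for symmetric problems by changing the coarse space.

For general matrices it is known that restarted GMRES may stagnate, cf. [8, 16], and sufficient conditions against stagnation are given in [13]. For a coercive problem with a symmetric positive definite preconditioner, stagnation does not occur if the preconditioner defines the inner product, cf. [14, 15]. None of these results decides what happens for the algorithm of [10], and we know of no earlier stagnation example for it.

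We show that the algorithm is governed by the number $Lh\sqrt\beta$. The following statements hold on uniform meshes of the unit square, for both values of $\beta$ and both preconditioners of [10], when $H/h$ is large enough and $Lh|\log h|^3$ is small enough.

- We have $c_p\ge c/\beta-C(Lh)^2$. Both terms are sharp if $\beta\ge C(H/h)^2$ (Theorems 4.3 and 5.6).
- GMRES can stagnate completely for $m$ steps whenever $m\le c\min\{Lh\sqrt\beta,\,(h/H)\sqrt\beta,\,H^{-2}\}$ (Theorem 5.7).
- If $m\ge CLh\sqrt\beta$, then $m$ steps multiply the residual norm by at most $1/\cosh(cm/\sqrt\beta)$. Only the constant can be improved as long as $m+1\le H^{-2}/15$ (Theorems 4.3 and 5.8).

For $\beta=\rho(H/h)^2$ the threshold equals $LH\sqrt\rho$, so refining the mesh does not lower it. In particular, [10, Theorem 4.7] is false if $h_0$ is to depend only on $H$, $L$ and $\rho$. Full GMRES nevertheless reaches a fixed tolerance in $O(\sqrt\beta)$ steps, whereas [7] would give $O(\beta^2)$ even with $c_p\ge c/\beta$.

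Our examples depend on the mesh and have very large jumps inside and between the subdomains. These are the jumps of which the estimates in [10] are independent.

The paper is arranged as follows. Section 2 describes the discrete problem. Section 3 recalls GMRES and proves two lemmas on polynomials. Section 4 defines the preconditioners and proves the convergence estimates. Section 5 contains the construction and the lower bounds. Results of [10] and [12] are cited by their numbers in the arXiv versions.

## 2. Preliminaries

### 2.1. The model problem

Let $\Omega=(0,1)^2$ and $f\in L^2(\Omega)$. We consider
$$-\nabla\cdot(\alpha\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$

### 2.2. Basic notation

We divide $\Omega$ into square subdomains $\Omega_1,\dots,\Omega_N$ of side $H\le1/3$. Each subdomain is divided into $n\times n$ square *cells* of side $h=H/n$, $n\ge3$, and each cell is cut into two triangles by a diagonal. The *layer* of $\Omega_i$ is the union of its cells touching $\partial\Omega_i$. The essential supremum and infimum of $\alpha$ over this layer are $\overline\alpha_i$ and $\underline\alpha_i$.

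For $L>0$ and $\rho\ge1$, the hypotheses of [10] define two classes of coefficients.

- $\mathcal A_{\rm quad}$ consists of all $\alpha\ge1$ that are $L$-Lipschitz on each triangle and satisfy $\overline\alpha_i\le\rho\underline\alpha_i$ for all $i$. For this class, $\beta=\rho n^2$.
- $\mathcal A_{\rm lin}$ consists of those $\alpha\in\mathcal A_{\rm quad}$ with $\alpha\ge\underline\alpha_i$ in $\Omega_i$ for all $i$. For this class, $\beta=\rho n$.

We write $\mathcal A$ for either class and put $\nu=\beta/n^2$. The letters $c,C$ denote positive absolute constants, and the constants in $O(\cdot)$ are absolute. For a symmetric positive definite form $g$ we write $\|v\|_g=g(v,v)^{1/2}$.

### 2.3. The CRFVE method

Let $V_h$ be the Crouzeix–Raviart space with zero values at the nodes on $\partial\Omega$. Its nodes are the centers of the cells and the midpoints of their sides. Join the barycenter of every triangle to its vertices. The control volume $\mathcal B_\xi$ of an interior node $\xi$ is the union of the two subtriangles containing $\xi$. For $u,v\in V_h$, the finite element and finite volume element forms are
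$$a(u,v)=\sum_K\int_K\alpha\nabla u\cdot\nabla v\,dx,\qquad b(u,v)=-\sum_\xi v(\xi)\int_{\partial\mathcal B_\xi}\alpha\nabla u\cdot\mathbf n\,ds .$$

**Lemma 2.1** ([10, Lemmas 2.3 and 2.5]). *If $\alpha$ is constant on each triangle, then $a=b$. For $\alpha\in\mathcal A$,*
$$|a(u,v)-b(u,v)|\le\varepsilon\|u\|_a\|v\|_a,\qquad \varepsilon=CLh .$$

The dependence on $L$ is seen by replacing $\alpha$ with its element means. This leaves $a$ unchanged and changes $b$ by at most $CLh\|u\|_a\|v\|_a$.

For a cell $Q$ with center $\xi_Q$, a direct computation with the broken gradient gives
$$E_Q(u,v):=\int_Q\nabla u\cdot\nabla v\,dx=2\sum_\xi\big(u(\xi)-u(\xi_Q)\big)\big(v(\xi)-v(\xi_Q)\big),\tag{2.1}$$
where $\xi$ runs over the four side midpoints. In particular, any two nodal values of $v$ on $Q$ differ by at most $E_Q(v,v)^{1/2}$.

## 3. The GMRES Method

For a nonsingular operator $T$ on $V_h$, define
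$$c_p(T)=\min_{u\ne0}\frac{a(Tu,u)}{\|u\|_a^2},\qquad R_m(T)=\max_{u\ne0}\ \min_{\deg p\le m,\ p(0)=1}\frac{\|p(T)u\|_a}{\|u\|_a}.$$
Thus $R_m(T)$ is the worst reduction factor of $m\ge1$ steps of GMRES in the $a$-norm. If $R_m(T)<1$, the restarted method GMRES($m$) converges from every initial guess. On the other hand, suppose that $u\ne0$ and
$$a(T^lu,u)=0,\qquad l=1,\dots,m.\tag{3.1}$$
Then $R_m(T)=1$, and GMRES($m$) with initial residual $u$ never leaves its initial guess. We call this *complete stagnation*. Since $T$ is nonsingular, such an initial guess then exists for every right hand side.

The first lemma below is used for the upper bounds and the second for the lower bounds.

**Lemma 3.1.** *Let $0<s\le1$, $\ell=\log(48/s)$ and $\Sigma=\{z:\ s/2\le|z|\le6,\ |\arg z|\le1/\ell\}$. There is a real polynomial $r$ with $r(0)=1$, $|r|\le1/8$ on $\Sigma$, and $\deg r\le C_1s^{-1/2}$, where $C_1\ge1$ is absolute.*

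*Proof.* We use the following estimate from [2], see also [1]. Let $\mathcal K$ be a compact convex set with interior points and $0\notin\mathcal K$. Let $\Phi$ map its exterior conformally onto the exterior of the unit disk, with $\Phi(\infty)=\infty$. Then for each $l$ there is a polynomial $r$ of degree at most $l$ with $r(0)=1$ and $|r|\le3|\Phi(0)|^{-l}$ on $\mathcal K$.

Take for $\mathcal K$ the closed convex lens $\big|\arg\frac{z-s/4}{12-z}\big|\le3/\ell$. It contains $\Sigma$, because $|\arg(1-z')|\le1/\ell$ whenever $|z'|\le1/2$ and $|\arg z'|\le1/\ell$. For this lens,
$$\Phi=\frac{1+\zeta}{1-\zeta},\qquad \zeta(z)=\Big(\frac{z-s/4}{z-12}\Big)^{\pi/(2\pi-6/\ell)} .$$
The exponent is at most $1/2+1/\ell$, so $\log\Phi(0)\ge2\zeta(0)\ge2e^{-1}(s/48)^{1/2}$. Hence a degree of order $s^{-1/2}$ suffices. Since $\mathcal K$ is symmetric about the real axis, we may replace the coefficients of $r$ by their real parts. ∎

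**Lemma 3.2.** *Let $\sigma>0$, and let $F(t)=\psi(t^2)$, where $\psi\ne0$ is a real polynomial of degree at most $m$ with $\psi(0)=0$. There is $t_0\in[\sigma/(4m),6\sigma]$ with $F(t_0)\ne0$ such that*
$$\Big|\frac{F(t)}{F(t_0)}-1\Big|\le\frac{17m|t-t_0|}{\sigma}\quad\text{if }|t-t_0|\le\frac{\sigma}{2m},$$
$$\Big|\frac{F(t)}{F(t_0)}\Big|\le\frac{22m^2t^2}{\sigma^2}\quad\text{if }|t|\le\frac\sigma{2m}.$$

*Proof.* The function $G(\vartheta)=F(\sigma\tan\vartheta)\cos^{4m}\vartheta$ is an even, $\pi$-periodic trigonometric polynomial of degree at most $4m$. It vanishes to order at least $2$ at $0$ and at least $2m$ at $\pi/2$. Normalize so that $\max|G|=|G(\vartheta_0)|=1$, with $\vartheta_0\in[0,\pi/2]$. Bernstein's inequality $|G^{(l)}|\le(4m)^l$ and Taylor's formula give
$$|G(\vartheta)|\le8m^2\vartheta^2,\qquad |G(\pi/2-\vartheta)|\le\frac{(4m\vartheta)^{2m}}{(2m)!}\le(2e\vartheta)^{2m}.$$
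Hence $1/(4m)\le\vartheta_0\le\pi/2-1/6$, and $t_0=\sigma\tan\vartheta_0$ lies in the stated interval.

Put $\omega(t)=(1+t^2/\sigma^2)^{-2m}$. Then $F(t)\omega(t)=G(\arctan(t/\sigma))$ and $|\omega'/\omega|\le2m/\sigma$. Consequently
$$|F'|\,\omega\le6m/\sigma,\qquad |F(t)|\,\omega(t)\le8m^2t^2/\sigma^2,\qquad |F(t_0)|=1/\omega(t_0)\ge1 .$$
On an interval of length $\sigma/(2m)$, the weight $\omega$ changes by a factor of at most $e$. Both estimates follow. ∎

## 4. The Additive Average Method

### 4.1. Decomposition of $V_h$

For $v\in V_h$, let $v_0=I_Av$ agree with $v$ at the nodes on the subdomain boundaries. At the nodes inside $\Omega_i$, let it equal the mean $\hat v$ of the nodal values of $v$ on $\partial\Omega_i$. Let $V_0$ be the range of the projection $I_A$, and let $V_i$ be spanned by the basis functions of the nodes inside $\Omega_i$. Then $V_h=V_0\oplus V_1\oplus\dots\oplus V_N$.

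We treat both preconditioners of [10] at once by letting $\tilde a$ denote either $a$ or $b$. The preconditioned operator is $T=\sum_{i=0}^NT_i$, where $T_iu\in V_i$ and
$$\tilde a(T_iu,v)=b(u,v)\qquad\text{for all }v\in V_i .$$
These are the operators $T_A^{(2)}$ and $T_A^{(3)}$ of [10]. Put
$$D(u,v)=a(u_0,v_0)+a(u-u_0,v-v_0),$$
and define $\tilde D$ in the same way from $\tilde a$. The sum of the spaces is direct, and distinct local spaces do not interact. Therefore
$$\tilde D(Tu,v)=b(u,v)\qquad\text{for all }u,v\in V_h.\tag{4.1}$$

**Lemma 4.1.** *For $\alpha\in\mathcal A$ and $\Lambda=C\beta$,*
$$\tfrac12\|v\|_a^2\le\|v\|_D^2\le\Lambda\|v\|_a^2,\qquad|\tilde D(u,v)-D(u,v)|\le\varepsilon\|u\|_D\|v\|_D .$$

*Proof.* By [10, Lemmas 4.3 and 4.4], $\|I_Av\|_a^2\le C\beta\|v\|_a^2$. The assertions follow from this, the triangle inequality and Lemma 2.1. ∎

### 4.2. Analysis

Assume $\varepsilon\le1/10$, so that $T$ is well defined and nonsingular. For $s>0$ put
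$$g=a+sD,\qquad \tilde g=b+s\tilde D,\qquad S=T+sI .$$
Then $\tilde D(Su,v)=\tilde g(u,v)$ and $|\tilde g(u,v)-g(u,v)|\le\varepsilon\|u\|_g\|v\|_g$.

**Lemma 4.2.** *Let $s,\ell,r$ be as in Lemma 3.1. If $\varepsilon\ell^3$ is below a suitable absolute constant, then $\|r(S)\|_g\le1/4$.*

*Proof.* We complexify and identify forms with maps into the dual space. The operator $S_0=D^{-1}g$ is self-adjoint in $g$, with spectrum in $[s,3]$. Hence $\|r(S_0)\|_g\le1/8$.

Let $z\ne0$ lie outside the interior of $\Sigma$. Then $|z-t|\ge c(|z|+t)/\ell$ for $t\in[s,3]$. Equip $V_h$ with the norm of the form $|z|D+g$. Simultaneous diagonalization of $D$ and $g$ shows that $(zD-g)^{-1}$ has norm at most $C\ell$. In the same norms, $z\tilde D-\tilde g$ differs from $zD-g$ by at most $\varepsilon$. It is therefore invertible, and the two inverses differ by at most $C\varepsilon\ell^2$. Since
$$z(z-S)^{-1}=I+(z\tilde D-\tilde g)^{-1}\tilde g,\qquad z(z-S_0)^{-1}=I+(zD-g)^{-1}g,$$
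and $g\le|z|D+g$, we obtain
$$\|(z-S)^{-1}-(z-S_0)^{-1}\|_g\le C\varepsilon\ell^2/|z| .$$
The operator $S$ is itself invertible, because $\tilde g$ is coercive. Thus its spectrum lies in the interior of $\Sigma$. As $\int_{\partial\Sigma}|dz|/|z|\le C\ell$, Cauchy's formula gives $\|r(S)-r(S_0)\|_g\le C\varepsilon\ell^3\le1/8$. ∎

We now construct a polynomial in $T$ whose symmetric part is positive definite. The use of such polynomials to exclude stagnation is known, cf. [13].

**Theorem 4.3.** *Let $Lh|\log h|^3\le c$ and $\alpha\in\mathcal A$. For both preconditioners,*
$$c_p(T)\ge\frac c\beta-C(Lh)^2,\tag{4.2}$$
*and*
$$R_m(T)\le\frac1{\cosh(cm/\sqrt\beta)}\qquad\text{for all }m\ge CLh\sqrt\beta .\tag{4.3}$$

*Proof.* Let $y=Tu$. By (4.1), $b(u,y)=\tilde D(y,y)$, so
$$a(u,y)\ge(1-\varepsilon)\|y\|_D^2-\sqrt2\,\varepsilon\|u\|_a\|y\|_D\ge\tfrac12\|y\|_D^2-2\varepsilon^2\|u\|_a^2 .$$
Also $(1-\varepsilon)\|u\|_a^2\le\tilde D(y,u)\le(1+\varepsilon)\sqrt\Lambda\,\|y\|_D\|u\|_a$. These two estimates prove (4.2).

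For (4.3) we may assume $m<\dim V_h\le3h^{-2}$, since otherwise $R_m(T)=0$. Put $m'=\min\{m,\lceil\sqrt\beta\rceil\}$, and choose $s$ and $r$ as follows.

- If $m'\ge C_1$, take $s=(C_1/m')^2$ and $r$ from Lemma 3.1. Then $\ell\le C|\log h|$, so Lemma 4.2 applies.
- If $m'<C_1$, take $s=16$ and $r(z)=1-z/16$. Then $r(S)=-T/16$. We have $\|T\|_D\le2(1+\varepsilon)/(1-\varepsilon)$ and $16D\le g\le18D$, so $\|T\|_g\le4$.

In both cases $r(0)=1$, $\deg r\le m'$, $\|r(S)\|_g\le1/4$, and
$$\Theta:=(1+s\Lambda)^{1/2}\le C\sqrt\beta/m' .$$
With suitable constants in the hypotheses, $\varepsilon\Theta\le2/25$.

The polynomial $\psi(z)=z\,(1-r(z+s))/(z+s)$ has degree at most $m'$ and vanishes at $0$. Given $u$, put $v=S^{-1}Tu$ and $y=\psi(T)u=v-r(S)v$. Then $\tilde g(v,\cdot)=b(u,\cdot)$. Testing this identity with $y$ and with $u$ gives
$$b(u,y)\ge\Big(1-\varepsilon-\frac{1+\varepsilon}4\Big)\|v\|_g^2\ge\tfrac58\|v\|_g^2,\qquad \|u\|_a\le\tfrac54\Theta\|v\|_g .$$
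Moreover, $\|y\|_a\le\frac54\|v\|_g$. Hence $a(u,y)\ge\big(\frac58-\frac{25}{16}\varepsilon\Theta\big)\|v\|_g^2\ge\frac12\|v\|_g^2$, and
$$\|u-\tfrac14y\|_a^2\le\|u\|_a^2-\Big(\frac14-\frac{25}{256}\Big)\|v\|_g^2\le\Big(1-\frac1{11\Theta^2}\Big)\|u\|_a^2 .$$
The polynomial $(1-\psi/4)^{\lfloor m/m'\rfloor}$ now gives
$$R_m(T)\le\exp\big(-c\min\{m^2/\beta,\ m/\sqrt\beta\}\big).$$
Since $\log\cosh t\le\min\{t^2,t\}$ for $t\ge0$, this implies (4.3). ∎

## 5. Lower Bounds

In this section $Lh\le1$ and $n\ge n_0$, where $n_0$ is a sufficiently large absolute constant.

We construct a pair of subdomains carrying a mode with eigenvalue $O(1/\beta)$ and a second mode whose spectral position can be prescribed. The two modes are orthogonal in $b$, while the cosine of their angle in $a$ is of order $Lh$. Copies of this pair, tuned to different positions, will rule out all polynomials of low degree at once.

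### 5.1. Decomposition into blocks

Let $\kappa\ge1$ be constant on each cell. Some cells with $\kappa=1$ outside the layers will be called *marked*. Let $\mathcal S$ be the union of the edges of all subtriangles. We put
$$\alpha=1+L\operatorname{dist}(\cdot,\mathcal S)\ \text{ on marked cells},\qquad\alpha=\kappa\ \text{ elsewhere}.$$
On each triangle of a marked cell, the mean of $\alpha$ is $1+\eta$, where $\eta=c_0Lh$ and $c_0\in(0,1)$ is absolute. On the boundaries of the control volumes, $\alpha=\kappa$. Lemma 2.1 therefore gives
$$b=\sum_Q\kappa_QE_Q,\qquad a=b+\eta E,\qquad E=\sum_{Q\ \rm marked}E_Q.\tag{5.1}$$
Thus $b$ and $\tilde D$ are symmetric, and $E\le b\le a\le2b$. By (4.1), $T$ is self-adjoint in both $b$ and $\tilde D$, with Rayleigh quotient $b(v,v)/\tilde D(v,v)\in(0,2]$. Also
$$\|v_0\|_b^2\le\|v\|_{\tilde D}^2\le4\|v\|_b^2+6\|v_0\|_b^2.\tag{5.2}$$

Number the subdomains by column and row. A *block* is a pair of subdomains $(3i-2,2j-1)$, $(3i-1,2j-1)$ with $3i\le H^{-1}$ and $2j\le H^{-1}$. There are at least $H^{-2}/15$ blocks.

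We call *rigid* all cells outside the blocks, together with certain cells in the blocks that lie outside the layers. On rigid cells we set $\kappa=M$, a large number. Let $V^\infty$ consist of the functions in $V_h$ that are constant on each rigid cell.

Every subdomain outside the blocks belongs to a full row or column of such subdomains, so functions in $V^\infty$ vanish there. Since $I_Av$ is constant on cells outside the layers, $I_AV^\infty\subset V^\infty$. Hence the restrictions of $a,b,\tilde D$ to $V^\infty$ do not depend on $M$. Define $T_\infty$ on $V^\infty$ by (4.1), with $u,v\in V^\infty$.

**Lemma 5.1.** *For $u,v\in V^\infty$ and $l,l'\ge0$, we have $a(T^lu,T^{l'}v)\to a(T_\infty^lu,T_\infty^{l'}v)$ as $M\to\infty$.*

*Proof.* Write $\tilde D=D'+MD''$, with positive semidefinite forms independent of $M$. The kernel of $D''$ is $V^\infty$. The functional
$$v'\mapsto\tilde D(Tu-T_\infty u,v')=b(u,v')-\tilde D(T_\infty u,v')$$
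on $V_h$ is independent of $M$ and vanishes on $V^\infty$. It is therefore bounded by a fixed multiple of $D''(v',v')^{1/2}\le M^{-1/2}\|v'\|_{\tilde D}$. Thus $\|(T-T_\infty)u\|_{\tilde D}\to0$. Since $\|T\|_{\tilde D}\le2$, telescoping gives $\|(T^l-T_\infty^l)u\|_{\tilde D}\to0$. Finally, $a\le4\tilde D$. ∎

The space $V^\infty$ is a direct sum over the blocks. The summands are invariant under $T_\infty$ and orthogonal in all our forms.

In each block we choose $\kappa$, the rigid cells and the marked cells symmetrically about the common side $\Gamma$ of its two subdomains. By (2.1) and (5.1), the functions of the block with symmetric nodal values form an invariant subspace $W$. We identify them with their restrictions to the right subdomain, and drop the common factor $2$ from all forms. Thus $\Gamma$ is the left side, and functions in $W$ vanish at the nodes on the other three sides. For $v\in W$,
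$$\|v_0\|_b^2=2\sum_\xi\kappa_\xi\big(v(\xi)-\hat v\big)^2,\tag{5.3}$$
where $\xi$ runs over the $4n$ boundary nodes and $\kappa_\xi$ is the value of $\kappa$ on the adjacent cell.

### 5.2. The coefficient

Let $(i,l)$ be the cell in column $i$ and row $l$ of the subdomain. Put $w=\lfloor n/2\rfloor$, and let $q$ be the largest even integer with $4q+2<n$. Put $\theta=n$ for $\mathcal A_{\rm quad}$ and $\theta=1$ for $\mathcal A_{\rm lin}$. Assume $\nu\ge1$, and let $\tau\in[1,\nu]$ be a parameter.

In the layer we set:

- $\kappa=n\nu$ on the *heavy cells* $(1,4j+2)$, $0\le j\le q$;
- $\kappa=n\tau$ on the *tuning cells* $(1,4j)$, $1\le j\le q$;
- $\kappa=n$ on the rest of the first column, and $\kappa=\theta$ on the rest of the layer.

Outside the layer $\kappa=1$, except on the following rigid sets.

- The *plate* $P_j$, $0\le j\le q$, consists of the cells $(i,4j+2)$ with $2\le i\le w+1$. If $j<q$, it also contains $(w+1,4j+3)$ and the cells $(w+2,l)$ with $4j+3\le l\le4j+5$.
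- The *bar* $B_j$, $1\le j\le q$, consists of the cells $(i,4j)$ with $2\le i\le w$.

The marked cells are $(i,4j-1)$ with $2\le i\le w$ and $1\le j\le q$. One period is shown below.

| row | column $1$ | columns $2,\dots,w$ | column $w+1$ | column $w+2$ |
|---|---|---|---|---|
| $4j+2$ | $n\nu$ | $P_j$ | $P_j$ | $1$ |
| $4j+1$ | $n$ | $1$ | $1$ | $P_{j-1}$ |
| $4j$ | $n\tau$ | $B_j$ | $1$ | $P_{j-1}$ |
| $4j-1$ | $n$ | $1$, marked | $P_{j-1}$ | $P_{j-1}$ |
| $4j-2$ | $n\nu$ | $P_{j-1}$ | $P_{j-1}$ | $1$ |

The contrast in the layer is $n\nu/\theta=\rho$. For $\theta=1$, the minimum over the layer is $1$. Hence $\alpha\in\mathcal A$ for every $M\ge1$.

The *chamber* $\mathcal C_j$ consists of the cells $(i,l)$ with $i\le w+1$ and $|l-4j|\le1$ that do not belong to $P_{j-1}$. Within the subdomain, it shares nodes only with $P_{j-1}$, $P_j$ and two heavy cells. The two plates touch at a vertex but share no node, because Crouzeix–Raviart elements have no vertex nodes. They therefore seal the chamber while their values remain independent.

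### 5.3. Analysis

**Lemma 5.2.** *The smallest eigenvalue of $T_\infty$ on $W$ is at most $C/\beta$. The same holds for the coefficient $\kappa^0$, with no rigid or marked cells in the block, that equals $\theta\rho$ on the heavy cells, $\theta$ on the rest of the layer, and $1$ elsewhere.*

*Proof.* Let $\varphi(l)=\min\{l,n+1-l\}/n$. Give $v$ the value $\varphi(l)\min\{1,4(n-i)/n\}$ at the center of $(i,l)$, except that all centers in $P_j$ receive $\varphi(4j+2)$. At a side shared by two cells, use the center value of a cell with the larger $\kappa$, counting rigid cells as largest. On $\Gamma$ use the adjacent center value, and on the other three sides use zero. Then $v\in W$.

Neighboring center values differ by $O(1/n)$, and they are equal if both cells are rigid or have $\kappa>n$. By (2.1), each of the $O(n)$ sides of layer cells contributes $O(n\cdot n^{-2})$ to $\|v\|_b^2$. This includes the sides where $v$ is set to zero. Each of the other $O(n^2)$ sides contributes $O(n^{-2})$. Thus $\|v\|_b^2\le C$. By (5.2) and (5.3),
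$$\|v\|_{\tilde D}^2\ge2\theta\rho\sum_{j=0}^q\big(\varphi(4j+2)-\hat v\big)^2\ge c\,\theta\rho\,n=c\beta,$$
whatever the value of $\hat v$. The argument applies to both coefficients. ∎

Let $Y_j\subset W$ consist of the functions vanishing outside $\mathcal C_j$. Define $z_j\in Y_j$ by the following nodal values:

- $1$ at all nodes of $B_j$ and of the tuning cell;
- $1/2$ at the centers and the left side midpoints of the cells $(i,4j\pm1)$, $i\le w$;
- $0$ at all other nodes.

Then $\|z_j\|_b^2\le Cn$.

For $v\in W$, let $|v|_j^2$ be the part of $\|v\|_b^2$ coming from $\mathcal C_j$ and its two heavy cells. Then $\sum_j|v|_j^2\le2\|v\|_b^2$. With $\chi=\tau^{-1/2}+n^{-1/2}$, we have
$$b(z_j,v)=(n+w-2)\big(2v(B_j)-v(P_{j-1})-v(P_j)\big)+O(\chi\sqrt n\,|v|_j),\tag{5.4}$$
$$E(z_j,v)=(w-2)\big(v(B_j)-v(P_{j-1})\big)+O(|v|_j).\tag{5.5}$$

To check this, let $Q=(i,4j\pm1)$ with $i<w$. By (2.1), $E_Q(z_j,v)$ is the nodal value of $v$ on the side facing row $4j$, minus its value on the opposite side. For $i\ge2$ these are the values on the bar and on a plate. For $i=1$, where $\kappa=n$, they differ from those values by $O((n\tau)^{-1/2}|v|_j)$, since the tuning and heavy cells have $\kappa\ge n\tau$. Only three further cells contribute, and they have $\kappa=1$.

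Let $v^\Gamma$ agree with $v$ at the nodes of $\Gamma$ and vanish at all other nodes. Put
$$d(u,v)=\tilde a(u^\Gamma,v^\Gamma)+\tilde a(u-u^\Gamma,v-v^\Gamma),\qquad \mu=\mu(\tau)=\min_{0\ne v\in Y_j}\frac{b(v,v)}{d(v,v)} .$$
The number $\mu$ is independent of $j$ and continuous in $\tau$.

**Lemma 5.3.** *We have $c/\tau\le\mu(\tau)\le C/\tau$. Suppose that $\tau$ exceeds a suitable absolute constant. Let $s_1,\dots,s_q\in\{-1,1\}$ have sum zero, and put $Z=\sum_js_jz_j$. Then there is $Y\in W$ with*
$$\|Y-Z\|_b\le C\chi n,\qquad \sqrt\mu\,\|Y\|_{\tilde D}=\|Y\|_b\le Cn,\qquad\|(T_\infty-\mu)Y\|_{\tilde D}\le Cn\nu^{-1/2}.$$

*Proof.* Let $v\in Y_j$. The cells $(1,4j\pm1)$ each have a node where $v=0$, and the tuning cell has a node on $B_j$. Estimating the three values of $v$ on $\Gamma$ by (2.1), we get
$$d(v,v)\le4\|v\|_b^2+6\|v^\Gamma\|_b^2\le C\big(\|v\|_b^2+n\tau\,v(B_j)^2\big).\tag{5.6}$$
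The marked cells give $\|v\|_b^2\ge(w-1)v(B_j)^2$, so $\mu\ge c/\tau$. Since $d(z_j,z_j)\ge2n\tau$, we also have $\mu\le C/\tau$.

Let $y_j\in Y_j$ be minimizers whose nodal values are translates of one another. For large $\tau$, (5.6) shows that $y_j(B_j)\ne0$, and we normalize so that $y_j(B_j)=1$. Then $v=y_j-z_j$ vanishes on the bar and on the plates. By (5.4) and (5.6),
$$\|v\|_b^2=\mu\,d(y_j,v)-b(z_j,v)\le C\big(\sqrt\mu\,\|y_j\|_b+\chi\sqrt n\big)\|v\|_b .$$
Since $\|y_j\|_b\le\|v\|_b+C\sqrt n$ and $\tau$ is large, this gives $\|y_j-z_j\|_b\le C\chi\sqrt n$ and $\|y_j\|_b\le C\sqrt n$.

Put $Y=\sum_js_jy_j$. The signs sum to zero, so $\hat Y=0$ and $I_AY=Y^\Gamma$. As the chambers are disjoint, the first two assertions on $Y$ follow.

For the third, let $v\in W$ and $v'=v-\hat v$. On every chamber, $v_0-\hat v=(v')^\Gamma$. Therefore
$$\tilde D\big((T_\infty-\mu)Y,v\big)=\sum_js_j\big[b(y_j,v')-\mu\,d(y_j,v')\big].\tag{5.7}$$
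The $j$-th bracket depends only on the restriction of $v'$ to $\mathcal C_j$, and it is unchanged if an element of $Y_j$ is subtracted from $v'$. We may thus replace $v'$ by zero at all nodes of $\mathcal C_j$ except those on the plates and heavy cells.

Let $m_j$ be the largest absolute nodal value of $v'$ on the two heavy cells. It also bounds $v'$ on the two plates. The modified function vanishes on the bar and the tuning cell, so its energy on $\mathcal C_j$ is at most $Cnm_j^2$. Since $\mu\|y_j\|_d=\sqrt\mu\,\|y_j\|_b\le C\sqrt n$, the bracket is $O(nm_j)$. By (2.1), (5.2) and (5.3),
$$n\nu\sum_jm_j^2\le C\big(\|v_0\|_b^2+\|v\|_b^2\big)\le C\|v\|_{\tilde D}^2 .$$
The Cauchy–Schwarz inequality now bounds (5.7) by $Cn\nu^{-1/2}\|v\|_{\tilde D}$. ∎

**Lemma 5.4.** *There are absolute constants $\gamma\in(0,1]$, $t_*>0$ and $C_*\ge1$ with the following property. If $\delta\ge C_*\nu^{-1/2}$ and $2\delta\le t\le t_*$, then there are $\tau\in[1,\nu]$ and $x,y\in W$ with $\|x\|_b=\|y\|_b=1$ such that:*

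1. *$T_\infty x=\lambda x$, where $\lambda\le C/\beta$ and $\sqrt\lambda<\delta$;*
2. *$y$ is a combination of eigenvectors with eigenvalues in $J=[(t-\delta)^2,(t+\delta)^2]$;*
3. *$E(x,y)\ge\gamma$.*

*Proof.* For small $t_*$ and large $C_*$, Lemma 5.3 gives $\mu(\nu)\le t^2\le\mu(1)$. Choose $\tau$ with $\mu(\tau)=t^2$. Then $\tau\ge c/t_*^2$ and $\chi\le C(t_*+n_0^{-1/2})$. Let $x$ be a normalized eigenvector for the smallest eigenvalue $\lambda$ on $W$. Since $\beta=\nu n^2$, Lemma 5.2 gives assertion 1 for large $n_0$.

*Choice of signs.* By (5.2) and (5.3),
$$c\nu n^2\le\lambda^{-1}=\|x\|_{\tilde D}^2\le4+12n\nu\sum_{\xi\in\Gamma}x(\xi)^2 .$$
Thus $|x(\xi)|\ge c$ at some node of $\Gamma$. Nodal values in a cell of the first column differ by at most $n^{-1/2}$. Every cell of that column is at most eight rows from a heavy cell, and $x$ vanishes at the nodes at both ends of the column. Hence, for large $n_0$,
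$$\max_j|x(P_j)|\ge c,\qquad|x(P_0)|+|x(P_q)|\le Cn^{-1/2}.$$
The differences $\Delta_j=x(P_j)-x(P_{j-1})$ therefore satisfy $\sum_j|\Delta_j|\ge c$ and $|\sum_j\Delta_j|\le Cn^{-1/2}$.

Take $s_j=1$ for the $q/2$ largest $\Delta_j$ and $s_j=-1$ for the others. If $\Delta$ is a median of the $\Delta_j$, then $q|\Delta|\le\sum_j|\Delta_j-\Delta|+|\sum_j\Delta_j|$. Consequently
$$\sum_js_j\Delta_j=\sum_j|\Delta_j-\Delta|\ge\frac12\Big(\sum_j|\Delta_j|-\Big|\sum_j\Delta_j\Big|\Big)\ge c .$$

*Coupling.* Take $Z$ and $Y$ from Lemma 5.3 with these signs. We have
$$|b(Y,x)|=\lambda|\tilde D(Y,x)|\le\sqrt\lambda\,\|Y\|_b/t\le C,$$
so $|b(Z,x)|\le C\chi n$. Sum (5.4) with the signs $s_j$, and use $\sum_j|x|_j\le\sqrt n$. This gives
$$\sum_js_j\big(2x(B_j)-x(P_{j-1})-x(P_j)\big)=O(\chi).$$
Then (5.5) yields
$$E(Z,x)=\frac{w-2}2\sum_js_j\Delta_j+O(\chi n)\ge(c-C\chi)n .$$

*Spectral projection.* Let $Y'$ be the spectral projection of $Y$ corresponding to $J$. A positive eigenvalue $\lambda'\notin J$ satisfies $\lambda'/(\lambda'-t^2)^2\le\delta^{-2}$. Expanding in eigenvectors, we obtain
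$$\|Y-Y'\|_b\le\delta^{-1}\|(T_\infty-t^2)Y\|_{\tilde D}\le Cn/C_* .$$
Thus $E(x,Y')\ge(c-C\chi-C/C_*)n$, while $\|Y'\|_b\le Cn$. The constants here do not deteriorate when $t_*$ decreases or when $n_0$ and $C_*$ increase. Fix these three so that $C\chi+C/C_*\le c/2$, and put $y=Y'/\|Y'\|_b$. ∎

**Lemma 5.5.** *In the setting of Lemma 5.4, put $u^+=y$ and $u^-=x-(\gamma\eta/8)y$. If a real polynomial $\psi$ satisfies $|\psi-1|\le\gamma/4$ on $J$, then*
$$a(\psi(T_\infty)u^+,u^+)\ge\tfrac12,\qquad a(\psi(T_\infty)u^-,u^-)\le4|\psi(\lambda)|-\tfrac3{64}\gamma^2\eta^2 .$$

*Proof.* Put $y'=\psi(T_\infty)y$. Then $\|y'-y\|_b\le\gamma/4$, and $b(y',x)=0$ because $\lambda\notin J$. By (5.1),
$$\tfrac12\le a(y',y)\le3,\qquad a(y',x)=\eta E(y',x)\ge\tfrac34\gamma\eta .$$
Insert these bounds, together with $|a(x,u^-)|\le4$, into
$$a(\psi(T_\infty)u^-,u^-)=\psi(\lambda)\,a(x,u^-)-\frac{\gamma\eta}8a(y',x)+\frac{\gamma^2\eta^2}{64}a(y',y).\qquad∎$$

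We can now prove the main theorems. Each holds for both classes of coefficients and both preconditioners. The first shows that (4.2) is sharp.

**Theorem 5.6.** *Let $Lh\le1$, $H/h\ge n_0$ and $\beta\ge C(H/h)^2$. Then*
$$\inf_{\alpha\in\mathcal A}c_p(T)\le\frac C\beta-c(Lh)^2 .$$

*Proof.* Apply Lemma 5.4 in one block, with $t=t_*$ and $\delta=\gamma t_*/10$. Here and below, unused blocks receive $\alpha=1$. The polynomial $\psi(z)=z/t_*^2$ satisfies the hypothesis of Lemma 5.5. Thus $a(T_\infty u^-,u^-)\le4\lambda-c\eta^2$, while $1\le\|u^-\|_a^2\le4$. Let $M\to\infty$ and use Lemma 5.1. ∎

The next proof uses the relation between stagnation and the convex hull of a joint field of values, cf. [8]. The blocks allow us to realize the required convex combination by a single residual.

**Theorem 5.7.** *Let $Lh\le1$, $H/h\ge n_0$ and*
$$1\le m\le c\min\Big\{Lh\sqrt\beta,\ \frac hH\sqrt\beta,\ H^{-2}\Big\}.$$
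*Then there are $\alpha\in\mathcal A$ and $0\ne u\in V_h$ satisfying (3.1). In particular, GMRES($m$) stagnates completely for this residual.*

*Proof.* Put $\sigma=t_*/7$ and $\delta=\gamma\sigma/(140m)$. Since $m\le c\sqrt\nu$, we have $\delta\ge C_*\nu^{-1/2}$. For every integer multiple $t$ of $\delta$ in $[2\delta,t_*]$, use two blocks with the coefficient of Lemma 5.4. Select $u^+$ in one of them and $u^-$ in the other. This requires $O(m)$ blocks, which are available because $m\le cH^{-2}$. Denote the selected vectors by $u_1,\dots,u_I$.

Let $\mathcal P$ be the space of real polynomials of degree at most $m$ vanishing at zero. Define linear functionals on $\mathcal P$ by
$$\Phi_i(\psi)=a(\psi(T_\infty)u_i,u_i).$$

We claim that, for every nonzero $\psi\in\mathcal P$, the numbers $\Phi_i(\psi)$ take both signs. Take $t_0$ from Lemma 3.2, and scale $\psi$ so that $\psi(t_0^2)=1$. One of our values of $t$ satisfies $|t-t_0|\le\delta$. For the corresponding blocks, Lemma 3.2 gives
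$$|\psi-1|\le34m\delta/\sigma\le\gamma/4\ \text{ on }J,\qquad|\psi(\lambda)|\le Cm^2/\beta .$$
Since $m\le cLh\sqrt\beta$ and $\eta=c_0Lh$, the claim follows from Lemma 5.5 when $c$ is small.

By the claim, the cone generated by the $\Phi_i$ lies in no closed half-space through the origin. It is therefore the whole dual space $\mathcal P^*$. In particular, it contains $-\sum_i\Phi_i$, so there are $\omega_i>0$ with $\sum_i\omega_i\Phi_i=0$.

It remains to return to finite $M$. For $\zeta\in\mathbb R^I$ put $u_\zeta=\sum_i\zeta_iu_i$, and define a quadratic map $\Psi_M:\mathbb R^I\to\mathcal P^*$ by
$$\Psi_M(\zeta)(\psi)=a(\psi(T)u_\zeta,u_\zeta).$$
By Lemma 5.1 and the orthogonality of the blocks, its coefficients converge to those of $\Psi_\infty(\zeta)=\sum_i\zeta_i^2\Phi_i$. The limit map vanishes at $\zeta_i=\sqrt{\omega_i}$. Its derivative there is onto, because the $\Phi_i$ span $\mathcal P^*$. By the implicit function theorem, $\Psi_M$ has a nearby zero $\zeta\ne0$ for every sufficiently large $M$. The vector $u_\zeta$ satisfies (3.1). ∎

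Finally, the rate in (4.3) cannot be improved. Once the eigenvalues are in place, the argument is the classical one of Greenbaum [9].

**Theorem 5.8.** *Let $H/h\ge n_0$ and $m+1\le H^{-2}/15$. Then*
$$\sup_{\alpha\in\mathcal A}R_m(T)\ge\frac1{\cosh(Cm/\sqrt\beta)} .$$

*Proof.* We use no marked cells, so $a=b$ and $L$ plays no role. In the subdomains of a block, let $\kappa^1$ equal $1$ on the layer and $n$ on the inner square.

On the inner square, the discrete trace and Poincaré inequalities give
$$\sum_\xi(v(\xi)-\bar v)^2\le Cn\sum_QE_Q(v,v),$$
where $\xi$ runs over its boundary nodes, $\bar v$ is the mean over those nodes, and $Q$ runs over its cells. This is the local estimate in the proof of [10, Lemma 4.4], for a constant coefficient. Every boundary node of the subdomain is joined to a boundary node of the inner square through at most two layer cells. By (5.3), $\|v_0\|_b\le C\|v\|_b$ for $\kappa^1$. By (5.2), the smallest eigenvalue on $W$ is then at least an absolute constant $\lambda_+>0$.

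For $\kappa^0$ from Lemma 5.2, the smallest eigenvalue is at most $\lambda_-=C/\beta$. For large $n_0$ we have $\lambda_-\le\lambda_+/4$. The coefficients $(\kappa^0)^{1-s}(\kappa^1)^s$, $0\le s\le1$, satisfy the conditions of $\mathcal A$. By continuity, every point of $[\lambda_-,\lambda_+]$ is an eigenvalue for one of them.

In $m+1$ blocks, realize the extremal points $\lambda_0,\dots,\lambda_m$ of the Chebyshev polynomial of degree $m$ for this interval, with $a$-normalized eigenvectors $x_j$. Let $l_j$ be the Lagrange polynomials for these points. The signs of $l_j(0)$ alternate, so
$$A:=\sum_j|l_j(0)|=\cosh\Big(2m\operatorname{artanh}\sqrt{\lambda_-/\lambda_+}\Big)\le\cosh(Cm/\sqrt\beta).$$
Put $u=\sum_j(|l_j(0)|/A)^{1/2}x_j$, so that $\|u\|_a=1$. If $\deg p\le m$ and $p(0)=1$, the Cauchy–Schwarz inequality gives
$$1=\sum_jl_j(0)p(\lambda_j)\le A\,\|p(T_\infty)u\|_a .$$
The Gram matrix of $u,T_\infty u,\dots,T_\infty^mu$ is positive definite. By Lemma 5.1, the minimal residual for $T$ therefore converges to that for $T_\infty$ as $M\to\infty$. ∎

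Theorems 4.3 and 5.7 together determine the necessary restart length.

**Corollary 5.9.** *Let $H/h\ge n_0$, $Lh|\log h|^3\le c$, $LH\le1$ and $Lh\sqrt\beta\le H^{-2}$. Let $m_*$ be the least $m$ such that GMRES($m$) converges for every $\alpha\in\mathcal A$ and every initial guess. Then*
$$c\big(1+Lh\sqrt\beta\big)\le m_*\le C\big(1+Lh\sqrt\beta\big).$$
*Thus $m_*$ is of order $1+LH\sqrt\rho$ for $\mathcal A_{\rm quad}$, and of order $1+L\sqrt{\rho Hh}$ for $\mathcal A_{\rm lin}$.*

**Remark 5.10.** For $\mathcal A_{\rm quad}$, the bound of Theorem 5.6 equals $h^2\big(C/(\rho H^2)-cL^2\big)$. Take $H=1/4$, $L=1$ and a sufficiently large fixed $\rho$. On every sufficiently fine mesh there is then an admissible coefficient with $c_p<0$. Hence $h_0$ in [10, Theorem 4.7] cannot be a function of $H$, $L$ and $\rho$ alone.

For one fixed coefficient, Lemma 4.1 also holds with $\Lambda$ equal to $H/h$ times a constant depending on $\alpha$. The proof of (4.2) then gives $c_p>0$ once $h$ is small in terms of that coefficient.

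**Remark 5.11.** The form $b$ is symmetric in our examples, and the stagnation comes from measuring residuals in $a$, as in [10, 12]. The zero found in Theorem 5.7 is regular. Stagnation therefore persists under all sufficiently small perturbations of $\alpha$, whether or not they preserve symmetry.

We do not claim stagnation in other norms. For $\tilde a=a$, equation (4.1) gives $D(Tu,u)=b(u,u)>0$, so GMRES in the $D$-norm cannot stagnate, in agreement with [14, 15].
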